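\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\title{A Short Convergence Proof for\\ Adaptive Federated Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaFGDA, due to Huang, Wang, Li and Chen, is a federated method for nonconvex-PL minimax problems that combines local steps, variance reduction and adaptive matrices. We give a short proof of its convergence bound. The main simplification is to compare each local estimator with the \emph{global} gradient at the \emph{local} iterate. Client drift then obeys a one-step scalar recursion, which is solved by taking a maximum over the round. The theorem as printed is false, so we prove it with corrections and give a counterexample for each. Its constant needs factors $K$ and $1/\rho$, one step-size condition must be rescaled, and the synchronization step, where the pseudocode leaves the estimator undefined, needs a minibatch or smaller steps. The assumptions on the problem, the form of the bound and the rate are unchanged. With the minibatch, the gradient and communication complexities are $O(\epsilon^{-3})$ and $O(\epsilon^{-2})$.
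\end{abstract}

\section{Introduction}
Robust training and AUC maximization on data held by $K$ clients lead to the problem
\begin{align}\label{eq:problem}
 \min_{x\in\mathbb{R}^d}\max_{y\in\mathbb{R}^p}\ f(x,y)=\frac1K\sum_{k=1}^K f^k(x,y),
 \qquad f^k(x,y)=\E_{\xi\sim\mathcal D^k}f^k(x,y;\xi).
\end{align}
Here $f$ may be nonconvex in $x$ and satisfies the Polyak-{\L}ojasiewicz (PL) condition in $y$. With $F(x)=\max_y f(x,y)$, one seeks a point with $\E\|\nabla F(x)\|\le\epsilon$.

The main theorem of Huang, Wang, Li and Chen \cite[Theorem 1]{source} bounds the average of $\E\|\nabla F\|$ along the iterates of their AdaFGDA algorithm. From it they derive a gradient complexity of $\tilde O(\epsilon^{-3})$ and a communication complexity of $\tilde O(\epsilon^{-2})$. The hardest part of their proof concerns client drift. The disagreement of the iterates is a sum of past disagreements of the estimators, and it feeds back into the recursion for those estimators. The resulting nested sums are carried through the whole Lyapunov argument. This suggests a question.
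\begin{tcolorbox}
\textbf{Can the bound be proved from one-step recursions alone?}
\end{tcolorbox}
It can. Table~\ref{tab:1} compares the two arguments, and our contributions are as follows.
\begin{itemize}
\item[(1)] We prove the bound by adding three inequalities, for descent, sampling noise and drift. The last two come from the same identity. The only results quoted are two standard facts about PL functions.
\item[(2)] The proof covers heterogeneous clients, decreasing step sizes, all horizons and round lengths, and general adaptive matrices with no upper bound on $A_t$. All constants are explicit.
\item[(3)] We show that the printed statement cannot be proved verbatim. Remark~\ref{rem:compare} lists the corrections, and Appendix~\ref{app:examples} gives a counterexample for each. The proof does not use these examples.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Structure of the two proofs.}\label{tab:1}
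\begin{tabular}{l|l|l}
\hline
\textbf{Step} & \textbf{Proof in \cite{source}} & \textbf{This paper}\\ \hline
Primal and dual progress & two lemmas & one smoothness inequality\\
Client drift & three lemmas, recursion with memory & one-step scalar recursion\\
Conclusion & four-term potential, auxiliary metric & sum of three inequalities\\
Conditions on parameters & 19 & 8\\ \hline
\end{tabular}
\end{table}

\section{Related Works}
We recall the closest analyses and the ideas that we take from them.

\subsection{Federated Learning Algorithms}
Following the average of the local iterates is standard in the analysis of local SGD \cite{stich}. The gradient estimator in AdaFGDA is STORM \cite{storm}, and Lemma~\ref{lem:noise} is the usual STORM calculation, including its weights $1/\eta_{t-1}$. STEM \cite{stem} combines STORM with local steps, and the drift analysis of \cite{source} follows its pattern. A per-round minibatch proportional to the round length appears in BVR-L-SGD \cite{murata} and CE-LSGD \cite{patel}. We use that device at the synchronization step. Cheng et al.\ \cite{cheng} avoid bounded heterogeneity in minimization by using a different algorithm, which anchors every local direction at a server estimate. The framework of general adaptive matrices, with its final use of the Cauchy-Schwarz inequality, comes from \cite{superadam}.

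\subsection{Distributed Minimax Optimization}
Local descent ascent without variance reduction is analyzed in \cite{deng,sharma,shen}. Apart from \cite{source}, the closest result is that of Wu et al.\ \cite{wu}. They state logarithm-free complexities $O(\epsilon^{-3})$ and $O(\epsilon^{-2})$ for a STEM-type minimax method with constant steps and no adaptive matrices. Our potential $F+\theta(F-f)$ is that of Yang et al.\ \cite{yang20,yang22}, and it is also part of the potential in \cite{source}. Treating $(x,y)$ as one variable is common; see for example \cite{dream}. To our knowledge, the drift argument of Lemma~\ref{lem:drift} and the counterexamples are new.

\section{Preliminaries}
\subsection{Notations}
We write $z=(x,y)$, and $\|\cdot\|$ for the Euclidean and spectral norms. For random vectors $a=(a^k)_{k=1}^K$ indexed by the clients, put
\[
 \bar a=\frac1K\sum_k a^k,\qquad \tilde a^k=a^k-\bar a,\qquad
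 \nn{a}^2=\frac1K\sum_k\E\|a^k\|^2 .
\]
A vector shared by all clients is regarded as a constant family. The map $a\mapsto\tilde a$ is an orthogonal projection. Hence $\nn{a}^2=\nn{\bar a}^2+\nn{\tilde a}^2$, and $\nn{\tilde a}\le\nn{a-a'}$ for every shared $a'$.

\subsection{Some Assumptions}
The following are the assumptions used in \cite{source}.

\begin{assumption}\label{ass:smooth}
Each of $\nabla_xf^k(x,y;\xi)$ and $\nabla_yf^k(x,y;\xi)$ is $L_f$-Lipschitz in $x$ and in $y$. In particular, $\nabla f^k(\cdot\,;\xi)$ is $\ell$-Lipschitz with $\ell=2L_f$.
\end{assumption}

\begin{assumption}\label{ass:pl}
The set $Y^*(x)=\arg\max_yf(x,y)$ is nonempty, and $\|\nabla_yf(x,y)\|^2\ge2\mu(F(x)-f(x,y))$ for all $x,y$, where $\kappa=L_f/\mu\ge1$. Also $F^*=\inf F>-\infty$.
\end{assumption}

\begin{assumption}\label{ass:noise}
For all $k$ and $z$, the sample gradient $\nabla f^k(z;\xi)$ has mean $\nabla f^k(z)$ and variance at most $\sigma^2$. All samples are independent.
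\end{assumption}

\begin{assumption}\label{ass:het}
For all $k,j$ and $z$, $\|\nabla_xf^k(z)-\nabla_xf^j(z)\|\le\delta_x$ and $\|\nabla_yf^k(z)-\nabla_yf^j(z)\|\le\delta_y$.
\end{assumption}

\begin{assumption}\label{ass:mat}
The symmetric matrices $A_t,B_t$ are shared by the clients and depend only on samples already drawn. They satisfy $A_t\succeq\rho I$ and $\rho_uI\succeq B_t\succeq\rho I$, where $\rho>0$.
\end{assumption}

\subsection{Two Facts on PL Functions}
Under these assumptions, $\operatorname{dist}(y,Y^*(x))\le\|\nabla_yf(x,y)\|/\mu$ \cite[Theorem 2 and its proof]{karimi}. Moreover, $F$ is differentiable, with $\nabla F(x)=\nabla_xf(x,y^*)$ for every $y^*\in Y^*(x)$ \cite[Lemma A.5]{nouiehed}. We use these facts in the following form.

\begin{lemma}\label{lem:pl}
We have $\|\nabla_xf(x,y)-\nabla F(x)\|\le\kappa\|\nabla_yf(x,y)\|$, and $\nabla F$ is $2\kappa L_f$-Lipschitz.
\end{lemma}
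\begin{proof}
For the first claim, take $y^*\in Y^*(x)$ nearest to $y$. Applying that claim with $y\in Y^*(x')$, where $\nabla_yf(x',y)=0$, gives $\|\nabla F(x)-\nabla F(x')\|\le(\kappa+1)L_f\|x-x'\|$.
\end{proof}

\section{The FGDA and AdaFGDA Algorithms}\label{sec:alg}
Client $k$ holds an iterate $z^k_t=(x^k_t,y^k_t)$ and a gradient estimator $u^k_t=(w^k_t,v^k_t)$. Algorithm~\ref{alg:1} states AdaFGDA in this notation, with $D_t=\diag(\beta_{t+1}I_d,\alpha_{t+1}I_p)$. FGDA is the case $A_t=I_d$, $B_t=I_p$.

\begin{algorithm}[ht]
\caption{AdaFGDA \cite{source}, with the synchronization step written out}\label{alg:1}
\begin{algorithmic}[1]
\STATE Set $z_1^k=z_1$, let $u_1^k$ be the mean of $q$ sample gradients of client $k$ at $z_1$, and choose $A_1,B_1$.
\FOR{$t=1$ \textbf{to} $T$}
\IF{$q$ divides $t$}
\STATE The server chooses $A_t,B_t$. Set $z^k_{t+1}=\bar z_t+\eta_t(-\gamma A_t^{-1}\bar w_t,\ \lambda B_t^{-1}\bar v_t)$ and $b_t=b$.
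\ELSE
\STATE Keep the current matrices. Set $z^k_{t+1}=z^k_t+\eta_t(-\gamma A_t^{-1}w^k_t,\ \lambda B_t^{-1}v^k_t)$ and $b_t=1$.
\ENDIF
\STATE Let $g^k_t(\cdot)$ be the mean of $\nabla f^k(\cdot\,;\xi)$ over $b_t$ fresh samples.
\STATE Set $u^k_{t+1}=g^k_t(z^k_{t+1})+(I-D_t)\big(u^k_t-g^k_t(z^k_t)\big)$.
\STATE If $q$ divides $t$, replace every $u^k_{t+1}$ by $\bar u_{t+1}$.
\ENDFOR
\STATE \textbf{Output:} $\bar z_t$ for a uniformly random $t\in\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

The pseudocode in \cite{source} does not define $u^k_{t+1}$ when $q$ divides $t$. The proof there applies line 9 to $\bar u_{t+1}$ at every $t$, and takes the estimators to agree after each synchronization. We adopt both conventions and leave the batch size $b\in\{1,\dots,q\}$ of that step free. The sample count in \cite{source} corresponds to $b=1$. Taking $b=q$, as in the initialization, at most doubles it.

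The proof in \cite{source} also treats the initial estimators as equal, although the pseudocode does not average them. We cover both versions by putting $\zeta=\nn{\tilde u_1}$. If they are averaged, then $\zeta=0$. In either case $\zeta^2\le\sigma^2/q+\delta_x^2+\delta_y^2$.

\section{Convergence Analysis}
This section states the results, and Appendix~\ref{app:proof} proves them. Put
\[
 R=\frac{\kappa^2\rho_u}{\rho}\ge1,\qquad \omega=\frac qb,\qquad c^2=c_1^2+c_2^2,\qquad
 \Delta=c^2\sigma^2+3c_2^2\delta_x^2+3c_1^2\delta_y^2,
\]
and denote the initial gaps by $\Delta_F=F(x_1)-F^*$ and $\Delta_f=F(x_1)-f(z_1)$.

\subsection{Convergence Properties of AdaFGDA}
\begin{theorem}\label{th:1}
Let Assumptions~\ref{ass:smooth}--\ref{ass:mat} hold. Run Algorithm~\ref{alg:1} with $\eta_t=nK^{1/3}/(m+t)^{1/3}$, $\alpha_{t+1}=c_1\eta_t^2$ and $\beta_{t+1}=c_2\eta_t^2$, where $n,\gamma,\lambda>0$ and
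\begin{gather}
 m\ge\max\Big(2,\ (c_1n)^3K,\ (c_2n)^3K,\ K\big(16\sqrt\omega\,n\lambda qL_f/\rho\big)^3\Big),\label{eq:m}\\
 c_1\ge\frac{2}{3n^3K}+\frac{9R}2,\qquad c_2\ge\frac{2}{3n^3K}+\frac92,\qquad \gamma\le\frac{2\lambda}{27R},\label{eq:c}\\
 \lambda\le\frac{\sqrt{K\rho\rho_u}}{4\mu}.\label{eq:lambda}
\end{gather}
Then for every $T\ge1$,
\begin{align}\label{eq:main}
 \frac1T\sum_{t=1}^T\E\|\nabla F(\bar x_t)\|\le
 \sqrt{\frac1T\sum_{t=1}^T\E\|A_t\|^2}\,
 \Big(\frac{\sqrt{3G}\,m^{1/6}}{K^{1/6}T^{1/2}}+\frac{\sqrt{3G}}{K^{1/6}T^{1/3}}\Big),
\end{align}
where
\[
 G=\frac{\Delta_F}{\rho\gamma n}+\frac{2R\Delta_f}{\rho\lambda n}+\frac{m^{1/3}\sigma^2}{2qK^{4/3}n^2\rho^2}
 +n^2\Big(\frac{c^2\sigma^2}{\rho^2}+\frac{KR\Delta}{48\lambda^2L_f^2}\Big)\ln\Big(1+\frac Tm\Big)
 +\frac{6R\omega q\eta_0\zeta^2}{\rho^2n}.
\]
\end{theorem}

\begin{remark}[Complexities]\label{rem:complexity}
Suppose, as in \cite{source}, that $\frac1T\sum_t\E\|A_t\|^2=O(1)$. Take $b=q=\lceil T^{1/3}\rceil$ and $m=Mq^3$ for a large constant $M$, and fix the other parameters. Then $G=O(1)$, and the right side of \eqref{eq:main} is $O(T^{-1/3})$. Each client draws at most $q+2T$ samples and communicates $O(T/q)$ times. The gradient complexity is therefore $O(\epsilon^{-3})$ and the communication complexity is $O(\epsilon^{-2})$.
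\end{remark}

\begin{remark}[Relation to the printed theorem]\label{rem:compare}
Theorem 1 of \cite{source} asserts \eqref{eq:main} with $G$ replaced by
\[
 G_0=\frac{4\Delta_F}{\rho\gamma n}+\frac{36R\Delta_f}{\lambda n}+\frac{8m^{1/3}\sigma^2}{qK^{4/3}n^2\rho}
 +8n^2\Big(\frac{c^2\sigma^2}{\rho^2}+\frac{\Lambda\Delta}{15\lambda^2L_f^2}\Big)\ln(m+T),
\]
where $\Lambda=\frac1{16}+\frac{\rho R}4+\frac{16\lambda^2L_f^2}{K\rho^2}$. (We close a missing parenthesis and read $\ln(m+t)$ as $\ln(m+T)$.) It assumes \eqref{eq:m} with $12\sqrt2$ in place of $16\sqrt\omega$, together with \eqref{eq:c}, $\lambda\le\frac{3\sqrt{5K}}{32\sqrt2\mu}$, $\rho\le1$, and ten further conditions that we do not need. There are three corrections.
\begin{itemize}
\item[(a)] \emph{The constant.} For $\zeta=0$ and $\rho\le1$, termwise comparison gives $G\le\frac{K}{4\rho}G_0$. A factor $1/\rho$ and a factor $K$ are lost in the final summations of \cite{source}. Examples~\ref{ex:rho} and~\ref{ex:K} show that neither can be omitted.
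\item[(b)] \emph{The synchronization step.} For $b=q$, the printed condition on $m$ implies \eqref{eq:m}. For $b=1$, condition \eqref{eq:m} has $q^{3/2}$ in place of $q$. The reason is that $z^k_{t+1}-z^k_t$ contains the jump $\bar z_t-z^k_t$ when $q$ divides $t$, and the proof in \cite{source} omits the variance of this jump. Example~\ref{ex:jump} shows that for $b=1$ the printed theorem fails by a factor unbounded in $q$.
\item[(c)] \emph{The condition on $\lambda$.} The printed condition implies \eqref{eq:lambda} whenever $\rho\rho_u\ge45/128$. Example~\ref{ex:lambda} shows that it is insufficient when $\rho\rho_u$ is small.
\end{itemize}
\end{remark}

\subsection{Convergence Properties of FGDA}
\begin{theorem}\label{th:2}
Let $A_t=I_d$ and $B_t=I_p$, and let the hypotheses of Theorem~\ref{th:1} hold with $\rho=\rho_u=1$. Then
\[
 \frac1T\sum_{t=1}^T\E\|\nabla F(\bar x_t)\|\le\frac{\sqrt{3G}\,m^{1/6}}{K^{1/6}T^{1/2}}+\frac{\sqrt{3G}}{K^{1/6}T^{1/3}}.
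\]
\end{theorem}

\begin{remark}
This is a special case of Theorem~\ref{th:1}. For $b=q$ it admits every choice of parameters allowed in \cite[Theorem 2]{source}, and Remark~\ref{rem:complexity} applies.
\end{remark}

\section{Conclusion}
One identity for the STORM estimator controls both errors of AdaFGDA. Taken relative to the local gradients it bounds the sampling noise, and taken relative to the global gradient it bounds the drift. Together with one descent inequality, this proves the corrected bound of \cite{source} and its complexities. For $b=1$ we refute the printed inequality, but we do not decide whether those complexities can be reached by another argument.

\appendix
\section{Proof of Theorem~\ref{th:1}}\label{app:proof}
Put $\nu=\lambda/\rho$, $\tau=\gamma/\lambda$ and
\[
 P_t=\rho\diag(-\tau A_t^{-1},B_t^{-1}),\qquad h_t=P_t\bar u_t,\qquad e_t=\bar u_t-\nabla f(\bar z_t).
\]
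A local step adds $\nu\eta_tP_tu^k_t$ to $z^k_t$, and $\bar z_{t+1}=\bar z_t+\nu\eta_th_t$ for every $t$. The hypotheses give $\|P_t\|\le1$, $\eta_t\le1$, $0\preceq D_t\preceq I$ and
\begin{align}\label{eq:small}
 \nu\ell q\eta_0\le\frac1{8\sqrt\omega},\qquad R\tau\le\frac2{27},\qquad \frac{\nu^2\ell^2}{K}\le\frac R4 .
\end{align}
By induction, all iterates and estimators are square integrable. We write $\|(a_x,a_y)\|_R^2=\|a_x\|^2+R\|a_y\|^2$ and
\[
 S=\sum_{t=1}^T\eta_t^3,\qquad X=\sum_{t=1}^T\eta_t\nn{h_t}^2,\qquad
 N=\sum_{t=1}^T\frac{\nn{z_{t+1}-z_t}^2}{\nu^2b_t\eta_t}.
\]
For any reference maps $\Gamma^k$, let $\pi^k=g^k_t-\Gamma^k$. Line 9 of Algorithm~\ref{alg:1} can be rewritten as
\begin{align}\label{eq:id}
 u^k_{t+1}-\Gamma^k(z^k_{t+1})&=(I-D_t)\big(u^k_t-\Gamma^k(z^k_t)\big)+M^k_t,\\
 M^k_t&=(I-D_t)\big(\pi^k(z^k_{t+1})-\pi^k(z^k_t)\big)+D_t\,\pi^k(z^k_{t+1}).\nonumber
\end{align}
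We will use this once with $\Gamma^k=\nabla f^k$ and once with $\Gamma^k=\nabla f$.

\begin{lemma}[Descent]\label{lem:descent}
Let $V=F+\theta(F-f)$ with $\theta=3R\tau\le\frac29$. Then
\[
 \frac{\rho}{\gamma\eta_t}\big(V(\bar z_{t+1})-V(\bar z_t)\big)\le
 -\frac{\rho\|\nabla F(\bar x_t)\|^2}{2\|A_t\|}-R\|h_t\|^2+\frac32\|e_t\|_R^2 .
\]
\end{lemma}
\begin{proof}
Drop the index $t$ and evaluate all gradients at $\bar z$. Let $\langle a,a'\rangle_A=\rho\,a^\top A^{-1}a'$, and define $\langle\cdot,\cdot\rangle_B$ likewise. Both induced norms are at most the Euclidean norm, and $\|h_x\|\le\tau\|\bar w\|_A$, $\|h_y\|\le\|\bar v\|_B$. By Lemma~\ref{lem:pl}, $\chi=\nabla_xf-\nabla F$ satisfies $\|\chi\|^2\le R\|\nabla_yf\|_B^2$.

We have $\nabla V=(\nabla F-\theta\chi,\,-\theta\nabla_yf)$. Since $F$ is $2\kappa L_f$-smooth and $f$ is $2L_f$-smooth, the left side of the claim is at most
\[
 -\langle\nabla F-\theta\chi,\bar w\rangle_A-3R\langle\nabla_yf,\bar v\rangle_B
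 +\nu\eta L_f\Big(\frac{2\kappa}{\tau}\|h_x\|^2+3R\|h\|^2\Big).
\]
As $\nu\eta L_f\le\frac1{16}$ and $\kappa\tau\le1$, the last term is at most $\frac18\|\bar w\|_A^2+\frac R2\|h\|^2$. For the other two, use $-2\langle a,a'\rangle=\|a-a'\|^2-\|a\|^2-\|a'\|^2$, together with $\bar w-\nabla F=\chi+e_x$ and $\theta\langle\chi,\bar w\rangle_A\le\theta^2\|\chi\|^2+\frac14\|\bar w\|_A^2$:
\begin{align*}
 -\langle\nabla F-\theta\chi,\bar w\rangle_A&\le-\tfrac12\|\nabla F\|_A^2-\tfrac14\|\bar w\|_A^2+(1+\theta^2)\|\chi\|^2+\|e_x\|^2,\\
 -3R\langle\nabla_yf,\bar v\rangle_B&\le-\tfrac32\|\chi\|^2-\tfrac{3R}2\|\bar v\|_B^2+\tfrac{3R}2\|e_y\|^2 .
\end{align*}
Add the three bounds. The terms in $\chi$ have a nonpositive sum. Since $R\tau^2\le\frac1{12}$, we have $\frac18\|\bar w\|_A^2+\frac{3R}2\|\bar v\|_B^2\ge\frac{3R}2\|h\|^2$. Finally, $\|\nabla F\|_A^2\ge\rho\|\nabla F\|^2/\|A\|$.
\end{proof}

\begin{lemma}[Sampling noise]\label{lem:noise}
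Let $r_t=\bar u_t-\frac1K\sum_k\nabla f^k(z^k_t)$. Then
\[
 \frac92\sum_{t=1}^T\eta_t\E\|r_t\|_R^2\le\frac{\sigma^2}{qK\eta_0}+\frac{2c^2\sigma^2S}{K}+\frac{RN}2 .
\]
\end{lemma}
\begin{proof}
Take $\Gamma^k=\nabla f^k$ in \eqref{eq:id} and average over $k$. Line 10 does not change $\bar u_{t+1}$, so $r_{t+1}=(I-D_t)r_t+\bar M_t$ for every $t$. The points $z^k_t$ and $z^k_{t+1}$ are fixed before $g^k_t$ is sampled. Given the past, the $M^k_t$ are therefore centered and independent, and
\begin{align}\label{eq:storm}
 \E\|r_{t+1}\|^2\le\E\langle r_t,(I-D_t)r_t\rangle
 +\frac2K\Big(\frac{\ell^2}{b_t}\nn{z_{t+1}-z_t}^2+c^2\sigma^2\eta_t^4\Big).
\end{align}
Factoring $\eta_t^{-3}-\eta_{t-1}^{-3}=1/(n^3K)$ and using $\eta_{t-1}\le2\eta_t$ gives $\eta_t^{-1}-\eta_{t-1}^{-1}\le\frac{2\eta_t^2}{3n^3K}\le\frac{2\eta_t}{3n^3K}$. So by \eqref{eq:c},
\[
 \eta_t^{-1}\langle r_t,(I-D_t)r_t\rangle\le\eta_{t-1}^{-1}\|r_t\|^2-\tfrac92\eta_t\|r_t\|_R^2 .
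\]
Divide \eqref{eq:storm} by $\eta_t$ and sum over $t$. The claim follows from $\E\|r_1\|^2\le\sigma^2/(qK)$ and $2\nu^2\ell^2/K\le R/2$.
\end{proof}

\begin{lemma}[Client drift]\label{lem:drift}
Let $Y=\dfrac X2+\dfrac{\Delta S}{8\nu^2\ell^2}+8\omega q\eta_0\zeta^2$. Then
\[
 \ell^2\sum_{t=1}^T\eta_t\nn{\tilde z_t}^2\le\frac Y{64}\qquad\text{and}\qquad N\le X+\frac52Y .
\]
\end{lemma}
\begin{proof}
Define
\[
 \varepsilon^k_t=u^k_t-\nabla f(z^k_t),\qquad U_t=\nn{\tilde\varepsilon_t}+\ell\nn{\tilde z_t}.
\]
Since $\nabla f$ is $\ell$-Lipschitz, $\nn{\tilde u_t}\le U_t$. Hence a local step satisfies
\begin{align}\label{eq:step}
 \nn{\tilde z_{t+1}-\tilde z_t}\le\nu\eta_tU_t,\qquad
 \nn{z_{t+1}-z_t}^2\le\nu^2\eta_t^2\big(\nn{h_t}^2+U_t^2\big).
\end{align}
Take $\Gamma^k=\nabla f$ in \eqref{eq:id}. Then $\pi^k$ is $2\ell$-Lipschitz. It is the sum of centered noise and $\nabla f^k-\nabla f$, so $\E\|D_t\pi^k(z^k_{t+1})\|^2\le\eta_t^4\Delta$. Thus at a local step $\nn{\tilde\varepsilon_{t+1}}\le\nn{\tilde\varepsilon_t}+2\ell\nn{z_{t+1}-z_t}+\eta_t^2\sqrt\Delta$, and \eqref{eq:step} gives
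\begin{align}\label{eq:U}
 U_{t+1}\le U_t+3\nu\ell\eta_tU_t+2\nu\ell\eta_t\nn{h_t}+\eta_t^2\sqrt\Delta .
\end{align}

Split $\{1,\dots,T\}$ into rounds $J=\{s+1,\dots,s+q\}$ with $q$ dividing $s$, the last round possibly shorter. Let $H_J=\sum_{t\in J}\eta_t\le q\eta_0$ and $U_J=\max_{t\in J}U_t$. Let $X_J,S_J$ be the parts of $X,S$ coming from $J$. At the start of a round $\tilde z_t=0$ and $U_t=\zeta_J$, where $\zeta_J=\zeta$ in the first round and $\zeta_J=0$ afterwards. Summing \eqref{eq:U}, with $\nu\ell H_J\le\frac18$ and the Cauchy-Schwarz inequality, yields
\[
 U_J\le\zeta_J+\tfrac38U_J+2\nu\ell\sqrt{H_JX_J}+\sqrt{\Delta H_JS_J}.
\]
Therefore $U_J^2\le8(\zeta_J^2+4\nu^2\ell^2H_JX_J+\Delta H_JS_J)$. Multiply by $\omega H_J$, use $\omega\nu^2\ell^2H_J^2\le\frac1{64}$ from \eqref{eq:small}, and sum over the rounds:
\begin{align}\label{eq:Y}
 \omega\sum_JH_JU_J^2\le Y .
\end{align}

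By \eqref{eq:step}, $\nn{\tilde z_t}\le\nu H_JU_J\le U_J/(8\ell)$ for $t\in J$. With \eqref{eq:Y} this proves the first claim.

For the second, a local step contributes at most $\eta_t\nn{h_t}^2+\eta_tU_J^2$ to $N$. At the synchronization step $t=s+q$ we have $z^k_{t+1}-z^k_t=\nu\eta_th_t-\tilde z^k_t$. Also $\eta_{s+j}\le(q/j)^{1/3}\eta_t$ for $1\le j\le q$, so $H_J\le\frac32q\eta_t$. This step therefore contributes at most
\[
 \eta_t\nn{h_t}^2+\frac{H_J^2U_J^2}{b\eta_t}\le\eta_t\nn{h_t}^2+\frac32\omega H_JU_J^2 .
\]
Sum over $t$ and apply \eqref{eq:Y}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Smoothness gives $\E\|e_t-r_t\|^2\le\ell^2\nn{\tilde z_t}^2$, so $\frac32\E\|e_t\|_R^2\le3\E\|r_t\|_R^2+3R\ell^2\nn{\tilde z_t}^2$. By Lemmas~\ref{lem:noise} and~\ref{lem:drift}, and since $\frac56+\frac3{64}\le1$,
\[
 \frac32\sum_{t=1}^T\eta_t\E\|e_t\|_R^2\le\frac{2\sigma^2}{3qK\eta_0}+\frac{4c^2\sigma^2S}{3K}+R\Big(\frac X3+Y\Big).
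\]
Multiply Lemma~\ref{lem:descent} by $\eta_t$, take expectations, sum over $t$, and use $V\ge F^*$. The error bound contains $\frac56RX$, which the descent term $-RX$ absorbs. After multiplying by $2/\rho^2$ we obtain
\[
 \sum_{t=1}^T\eta_t\E\frac{\|\nabla F(\bar x_t)\|^2}{\rho\|A_t\|}\le
 \frac{2\Delta_F}{\rho\gamma}+\frac{6R\Delta_f}{\rho\lambda}+\frac{4\sigma^2}{3\rho^2qK\eta_0}
 +\Big(\frac{8c^2\sigma^2}{3\rho^2K}+\frac{R\Delta}{16\lambda^2L_f^2}\Big)S
 +\frac{16R\omega q\eta_0\zeta^2}{\rho^2}.
\]
Since $S\le n^3K\ln(1+T/m)$, the right side is at most $3nG$. As $\eta_t\ge\eta_T$ and $\rho\le\|A_t\|$, the Cauchy-Schwarz inequality gives
\[
 \frac1T\sum_{t=1}^T\E\|\nabla F(\bar x_t)\|\le\sqrt{\frac1T\sum_{t=1}^T\E\|A_t\|^2}\ \sqrt{\frac{3nG}{T\eta_T}} .
\]
Finally, $\sqrt{n/\eta_T}=(m+T)^{1/6}/K^{1/6}\le(m^{1/6}+T^{1/6})/K^{1/6}$. This proves \eqref{eq:main}.
\end{proof}

\section{Why the Corrections Are Needed}\label{app:examples}
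Besides the conditions quoted in Remark~\ref{rem:compare}, the printed theorem assumes the following, with $L=L_f(1+\kappa/2)$:
\begin{gather*}
 m\ge n^3,\qquad c^2\le\frac{12^4\lambda^4q^2L_f^2}{\rho^4},\qquad
 \frac\gamma\lambda\le\min\Big(\frac{\sqrt{5K}}{4\sqrt{2\Lambda}},1\Big),\qquad
 \lambda\le\frac{m^{1/3}}{4L_fn\rho_u},\\
 \gamma\le\min\Big(\frac{m^{1/3}\rho}{4Ln},\frac{\lambda\mu}{16\rho_uL},\frac{\rho\mu}{16\rho_uL_f^2},\frac{\sqrt K\rho}{8\sqrt3L_f}\Big),\qquad
 \rho_u\le\frac{135}{64\rho^2}.
\end{gather*}
Each example below satisfies all the printed conditions and works whether or not the initial estimators are averaged. Throughout, $d=p=1$, $L_f=4$, $\mu=1$, $A_t=B_t=\rho=\rho_u$, and $\nabla F(x)=x$.

For $\rho=n=1$ and $K\le2$, fix in turn large $c_1=c_2$, small $\lambda$, small $\gamma$ and large $M$. The printed conditions then hold with $m=Mq^3$ for all large $q$. We call these the \emph{base parameters}. Let $\varphi$ be a function with $\varphi'(a)=\max(-1,\min(a,1))$.

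\begin{example}[The factor $1/\rho$]\label{ex:rho}
Take $K=1$, exact gradients, $f=xy-y^2/2$, $z_1=(0,1)$, $T=2$ and the base parameters. Then $\Delta_F=\sigma=0$, we may let $\delta_x,\delta_y\to0$, and $\bar x_2\ne0$. Multiply $A_t,B_t,\rho,\rho_u,\gamma,\lambda$ by $s\in(0,1]$. The iterates do not change and the printed conditions remain true. But $\|A_t\|^2G_0$ is proportional to $s$, so the printed bound fails as $s\to0$.
\end{example}

\begin{example}[The factor $K$]\label{ex:K}
Take two clients with exact gradients and $f^{1,2}=(x^2-y^2)/2\pm(x+\varphi(x))$. Use $z_1=0$, $T=4<q$ and the base parameters. Then $\Delta_F=\Delta_f=\sigma=0$ and $r_t=0$. At $t=2$, or at $t=3$ if the initial estimators are averaged, the clients are at $x=\mp a$ for some $a\in(0,1)$. At that time $\bar w_t=-a$, so $\bar x_{t+1}\ne0$.

Now replace each client by $j$ copies and set $n=j^{-1/3}$. The step sizes and iterates do not change, and the printed conditions remain true. But $G_0/K^{1/3}=O(1/K)$, so the printed bound fails as $K=2j\to\infty$.
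\end{example}

The last two examples use the long memory of the estimator. Suppose that each $f^k$ is $x^2/2$ plus a function of $y$. Fix $n=1$, $K$, $c_2$ and $\gamma/\rho$. Let $m\to\infty$ and $T=\lceil\eta_0^{-2}\rceil=o(m)$. Suppose that at some time $t_0=o(T)$ we have $\bar x_{t_0}=0$ and $\bar w_{t_0}=a\xi$, where $\xi$ is a random sign and $a>0$ is deterministic. Then
\begin{align}\label{eq:memory}
 \frac1T\sum_{t=1}^T\E|\nabla F(\bar x_t)|\ge\big(e^{-c_2}-o(1)\big)a .
\end{align}
Indeed, $\bar w_t-\bar x_t$ is the first coordinate of $r_t$. The recursion for $r_t$ in Lemma~\ref{lem:noise} gives $\E[\xi(\bar w_t-\bar x_t)]\ge a':=a(1-c_2\eta_0^2)^T$ for $t_0\le t\le T$. So $a_t=-\E[\xi\bar x_t]$ satisfies $a_{t_0}=0$ and $a_{t+1}\ge a_t+(\gamma\eta_t/\rho)(a'-a_t)$. It follows that $\E|\bar x_t|\ge a_t\ge a'\big(1-e^{-(t-t_0)\gamma\eta_T/\rho}\big)$. Since $T\eta_T\to\infty$, this proves \eqref{eq:memory}.

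\begin{example}[One sample at synchronization]\label{ex:jump}
Take $K=2$, $b=1$, $z_1=0$ and the base parameters, and let $q\to\infty$. Then $s=\lambda q\eta_0<1$ is constant and $T=\Theta(q^2)$. Put $y_-=(1-e^{-2s})/2$ and $y_+=(y_-+s)/2$, so that $y_-<y_+$. Choose a smooth $\psi$ with $|\psi|,|\psi'|,|\psi''|\le1$ that vanishes for $y\le(y_-+y_+)/2$ and has $\psi(y_+)>0$. For a uniform sign $\xi$, let
\begin{align*}
 f^1(x,y;\xi)&=x^2/2+y-y^2/2-\varphi(y)+\xi\psi(y)\sin x,\\
 f^2(x,y)&=x^2/2+y-y^2/2+\varphi(y).
\end{align*}
Both initial estimators equal $(0,1)$. During the first round both clients keep $x=0$ and follow their exact $y$-gradients, $1-2y$ and $1$. For large $q$, client 1 does not reach the support of $\psi$ in that round, since $y^1_q\to y_-$. Also $y^2_q\to s$, so $\bar y_{q+1}\to y_+$.

The synchronization step gives $\bar x_{q+1}=0$ and $\bar w_{q+1}=\xi\psi(\bar y_{q+1})/2$. By \eqref{eq:memory}, the left side of \eqref{eq:main} stays above a positive constant. But $G_0=O(\ln q)$, so the printed right side is $O(\sqrt{\ln q/q})$.
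\end{example}

\begin{example}[The condition on $\lambda$]\label{ex:lambda}
Take $K=n=1$, $z_1=0$, any $b$, and the base values of $c_1,c_2,\lambda$. Fix $q\ge2$, put $s=1/(100q)$, and for a uniform sign $\xi$ let
\[
 f(x,y;\xi)=x^2/2+y-y^2/2+\tfrac12\xi s^2\sin(x/s)\big(1-\cos(y/s)\big).
\]
We may take $\sigma=2s$. Let $\rho\to0$, with $\gamma/\rho$ a small constant and $m$ defined by $\lambda\eta_1/\rho=s$. The printed conditions hold for all small $\rho$.

We have $z_2=(0,s)$ and $\bar w_2=\xi\sigma(1-\cos1)/4$. By \eqref{eq:memory}, the left side of \eqref{eq:main} is eventually at least a positive multiple of $\sigma$, with a factor independent of $q$. The square of the right side is $(3+o(1))\rho^2G\eta_0$, which tends to $3\sigma^2/(2q)$. With $G_0$ in place of $G$, it tends to $0$. So for large $q$ both bounds fail, and the printed condition on $\lambda$ cannot replace \eqref{eq:lambda}.
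\end{example}

\end{document}
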